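# Optimal Estimation of Means from Noiseless Labels and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function fitted to labeled data and averaged over unlabeled data can estimate a mean far more accurately than the labels alone. The best possible accuracy has been known for special function classes, chiefly those defined by smoothness. We determine it for every bounded class, in the distribution-free model with noiseless labels. The answer is sharp up to absolute constants in the numbers of labeled and unlabeled observations and in the confidence level. It shows that regression adjustment is always minimax optimal. For convex classes, the rate is also characterized within a factor $\log^* n$ by a fat-shattering dimension with unequal margins. For a class of VC dimension $d\ge2$, and for its convex hull, $\Theta(\min\{\sqrt d/\epsilon,\,1/\epsilon^2\})$ labels are necessary and sufficient for accuracy $\epsilon$. Estimators linear in the labels can be polynomially worse.

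## 1 Introduction

Estimation of a mean with the help of a fitted regression function has been studied in several fields. In statistics, the fit is averaged over unlabeled observations [14, 20], and is often corrected by the mean of its residuals [8]. In numerical integration, the same device is called a regression-adjusted control variate [6, 13].

The gain is largest when the label is a deterministic but expensive function of the features. For example, an auditor may want the proportion of applicants that a proprietary classifier accepts. The features of the whole population are on record, but only a random sample of decisions is disclosed. Or we may want the mean output of a simulator, given the results of a few runs on random inputs. In such cases the error can be of smaller order than $n^{-1/2}$, where $n$ is the number of labels.

How much smaller? For functions of smoothness $\alpha$ on a $d$-dimensional cube, with freely chosen points, the optimal rate is $n^{-1/2-\alpha/d}$ [4], and the dependence on the confidence level is also known [11]. Nearest-neighbor fits attain this rate from random points when $\alpha\le1$ and the distribution is regular [13]. Blanchet, Chen, Lu and Ying [6] asked when regression adjustment is minimax optimal, and answered the question for Sobolev classes.

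Less is known for the classes of learning theory. In a related model, Mou, Wainwright and Bartlett [17] give upper bounds through regression error and lower bounds through fat-shattering. For VC dimension $d$, Yan and Zhang [19] show that order $\min\{d,1/\epsilon^2\}$ labels are needed even if the points may be chosen. The sample mean uses order $1/\epsilon^2$ labels, and learning the classifier from random examples uses order $d/\epsilon$. To our knowledge, the optimal rate from random examples has remained open for general classes, and even for VC classes. This paper determines it.

We use the following notation. Let $F$ be a uniformly bounded class of real functions on a set $\mathcal X$. We observe $X_1,\dots,X_n$, drawn independently from a distribution $P$, with labels $Y_i=f(X_i)$ for an unknown $f\in F$. The target is $Pf=\int f\,dP$. At first we take $P$ to be known, which corresponds to unlimited unlabeled data. Guarantees must hold for every $P$ and every $f\in F$.

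It might seem that estimating the single number $Pf$ could be easy even when predicting $f$ is hard, since prediction errors can cancel. We rule this out by perturbing the masses of $P$ at random. The perturbation is disclosed to the estimator, but it prevents systematic cancellation. As a result, the optimal mean squared error is always of order $1/n$ times the optimal squared prediction error.

Section 2 defines the leave-one-out cost of a class, and Section 3 proves that it determines the minimax error. Section 4 compares this cost with a shattering dimension. Section 5 analyzes simple fitting procedures and obtains explicit rates. Sections 6 and 7 treat finite unlabeled samples and linear estimators, and Section 8 discusses what remains open.

## 2 Basic Framework for Noiseless Labels

Let $e^*(n,\delta)$ be the infimum of those $\epsilon$ for which some estimator $\hat\theta$, possibly randomized, satisfies
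$$\Pr(|\hat\theta-Pf|>\epsilon)\le\delta\qquad\text{for all }P\text{ and all }f\in F .$$
Write $L=\log(1/\delta)$. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ means equality up to absolute constant factors unless otherwise stated. We assume that learning rules are measurable. This is automatic for discrete $P$, and our lower bounds use only finitely supported $P$.

For bounded $V\subset\mathbb R^m$, define the *leave-one-out cost*
$$D(V)=\inf_{p_1,\dots,p_m}\ \sup_{v\in V}\ \sum_{i=1}^m\big(v_i-p_i(v_{-i})\big)^2 ,$$
where $p_i$ is any function of the coordinates other than $i$. This is a squared-loss version of the one-inclusion cost of [9, 3]. Let $D_n$ be the supremum of $D(V)$ over the sets
$$V=\{(f(x_1),\dots,f(x_m)):f\in F\},\qquad 2\le m\le n .$$

We need two standard facts. First, the predictions may be confined to a compact interval. Tychonoff's theorem then shows that the infimum is attained, and that $D(V)$ is the supremum of $D(V')$ over finite $V'\subset V$ (compare [2]). Second, for finite $V$ the minimax theorem gives
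$$D(V)=\max_{\mu}\ \sum_{i=1}^m E_{v\sim\mu}\operatorname{Var}(v_i\mid v_{-i}), \tag{1}$$
where $\mu$ ranges over distributions on $V$.

Define also
$$B=\sup\{|f(x)-f'(x)| : x\in\mathcal X,\ \ f,f'\in F\text{ agree at some point}\}.$$
This is the uncertainty that can remain after one label. For $n\ge2$ we have $B^2/4\le D_n\le nB^2/4$. If $B=0$, one label identifies $f$, so the proofs below assume $B>0$.

Say that a learner *has cost at most $D$* if it ignores the order of its training data, and its squared leave-one-out errors sum to at most $D$ on every sample of size $2,\dots,n$ labeled by a member of $F$.

There is a learner of cost at most $D_n$. For each multiset of points, fix an ordering and optimal functions $p_i$. At a training point, return its label. At any other point $x$, add $x$ to the training points and use the appropriate $p_i$.

We always clip a prediction to the smallest closed interval containing the values consistent with the training data. This does not increase its error, and makes that error at most $B$.

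Let $h_t$ be the fit obtained from the first $t-1$ observations. Our estimator is
$$\hat\theta=\frac1{\lceil n/2\rceil}\sum_{n/2<t\le n}\big[Ph_t+Y_t-h_t(X_t)\big]. \tag{2}$$
Each term averages a fit over the feature distribution, as in [14], and adds a residual correction, as in [8].

## 3 Minimax Error and Confidence Bounds

The upper bound uses the reverse and forward martingale technique of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1].

**Lemma 1.** *Let $n\ge2$, and let the learner have cost at most $D$. For every $u>0$, with probability at least $1-4e^{-u}$,*
$$|\hat\theta-Pf|\le\frac8n\sqrt{u(D+B^2u)} .$$

**Proof.** All sums are over $n/2<t\le n$. Put $r_t=f-h_t$ and $Z_t=r_t(X_t)^2/B^2\in[0,1]$.

Condition on the multiset $\{X_1,\dots,X_t\}$ and on $X_{t+1},\dots,X_n$. This fixes $Z_s$ for $s>t$, and $X_t$ is a uniform element of the multiset. So $Z_t$ has conditional mean at most $D/(tB^2)$. We have $e^z\le1+2z$ on $[0,1]$, and $\sum1/t\le1$. Successive conditioning therefore gives
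$$E\exp\Big(\sum Z_t\Big)\le\exp(2D/B^2).$$

Now condition in the forward direction. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$E\exp\Big(\sum\Big[\frac{Pr_t^2}{2B^2}-Z_t\Big]\Big)\le1 .$$
Apply Markov's inequality to both bounds. With probability at least $1-2e^{-u}$,
$$\sum Pr_t^2\le W:=4(D+B^2u). \tag{3}$$

The error of (2) is $M/\lceil n/2\rceil$, where $M=\sum[r_t(X_t)-Pr_t]$ is a martingale sum with increments bounded by $2B$. Let $\lambda=\sqrt{u/W}\le1/(2B)$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$E\exp\Big(\pm\lambda M-\lambda^2\sum Pr_t^2\Big)\le1 .$$
Hence, outside a further event of probability $2e^{-u}$, we have $|M|\le\lambda W+u/\lambda=2\sqrt{uW}$. ∎

**Lemma 2.** *If $6\le L\le n$, then $e^*(n,\delta)\ge(\sqrt{D_nL}+BL)/(Cn)$.*

**Proof.** Take $f,f'\in F$ that agree at a point $x_0$. Put mass $a=L/(4n)$ on a point $x$, and the rest on $x_0$. The sample misses $x$ with probability at least $e^{-L/2}>2\delta$, and then $f$ and $f'$ give the same data. Their means differ by $a|f(x)-f'(x)|$. Thus $e^*(n,\delta)\ge BL/(8n)$.

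Let $k=\lfloor L/6\rfloor\ge L/12$. If $D_n\le128kB^2$, we are done. Otherwise choose points $x_1,\dots,x_m$, with $2\le m\le n$, and a finite set $V$ of label vectors on them with $D(V)>D_n/2$. Put $\rho=D_n/64$. Then
$$B^2\le\frac{\rho}{2k},\qquad 16\rho+B^2<D(V). \tag{4}$$

*Step 1: a hard prior.* Draw $n$ independent indices, giving mass $3/(4n)$ to each $i\ge2$ and the rest to index 1. Let $U$ be the set of indices $i\ge2$ that are not drawn. Each belongs to $U$ with probability at least $1/4$.

Consider a finite game in which a player sees $U$ and the coordinates of $v$ outside $U$. The player outputs $\hat v\in V$, and loses if $\|\hat v-v\|_2^2>\rho$.

Suppose that some randomized strategy loses with probability at most $1/16$ for every $v\in V$. For $i\ge2$, let $p_i$ be a median of $\hat v_i$ conditional on $i\in U$. It depends only on $v_{-i}$. The event $|\hat v_i-v_i|\ge|p_i-v_i|$ has probability at least $1/8$, so it occurs together with a win with probability at least $1/16$. Therefore
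$$\frac1{16}\sum_{i\ge2}(p_i-v_i)^2\le E\big[\|\hat v-v\|_2^2\,1_{\text{win}}\big]\le\rho .$$
The first coordinate can be predicted within $B$. So $D(V)\le16\rho+B^2$, contradicting (4).

By the minimax theorem, there is thus a prior on $V$ against which every strategy loses with probability at least $1/16$. Draw $v$ from this prior. Draw $v'$ independently from the posterior given the player's information. Outputting $v'$ is a strategy, so $\Delta=v-v'$ satisfies
$$\Pr(\|\Delta\|_2^2>\rho)\ge1/16 .$$
Also $\Delta_1=0$, and hence $|\Delta_i|\le B$ for all $i$.

*Step 2: perturbing the masses.* Take uniform signs $\xi_2,\dots,\xi_m$, independent of each other and of everything above. Let $P_\xi$ give mass $(2+\xi_i)/(4n)$ to $x_i$ for $i\ge2$, and the rest to $x_1$.

Keep each drawn index $i\ge2$ with probability $(2+\xi_i)/3$, and otherwise replace it by 1. This produces an i.i.d. sample from $P_\xi$ on which $v$ and $v'$ agree. Give this labeled sample, together with $P_\xi$, to the estimator. Then $(\xi,v,\hat\theta)$ and $(\xi,v',\hat\theta)$ have the same law, while
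$$P_\xi v-P_\xi v'=\frac1{4n}\sum_{i\ge2}(2+\xi_i)\Delta_i . \tag{5}$$

*Step 3: a lower tail bound.* We use the grouping argument of [16]. Fix $\Delta$ with $\|\Delta\|_2^2>\rho$. By (4), its coordinates can be divided greedily into $k$ groups, each of squared norm at least $\rho/(2k)$.

By symmetry and the Paley–Zygmund inequality, the sum of $\xi_i\Delta_i$ over a group is at least half the norm of that group with probability at least $3/32>1/11$. So each of the two events
$$\pm\sum_i\xi_i\Delta_i\ge\sqrt{k\rho/8}$$
has probability at least $11^{-k}$. On the one whose sign agrees with $\sum_i\Delta_i$, the absolute value of (5) is at least $\sqrt{k\rho/8}/(4n)$.

The estimate must then miss one of the two means by half this amount. It therefore errs by at least $\sqrt{k\rho/8}/(8n)$ with probability at least
$$\tfrac1{32}\,11^{-k}>e^{-6k}\ge\delta .$$
This is an average over $(\xi,v)$, so it holds for some fixed choice of them. ∎

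We can now state the minimax error.

**Theorem 1.** *For every uniformly bounded class $F$ and $6\le\log(1/\delta)\le n$,*
$$e^*(n,\delta)\asymp\frac{\sqrt{D_n\log(1/\delta)}+B\log(1/\delta)}{n}.$$
*The estimator (2), with a learner of cost at most $D_n$, attains this rate for all such $\delta$ at once.*

**Proof.** Combine Lemma 2 with Lemma 1 at $u=L+\log4$. ∎

Let $\mathrm{MSE}_n$ be the minimax mean squared error for estimating $Pf$. Let $\mathrm{PE}_n$ be the minimax value of $E\,P(h-f)^2$ for a fit $h$ based on $n$ labels. Both are worst cases over $P$ and $f$.

**Corollary 1.** *For $n\ge6$,*
$$\mathrm{MSE}_n\asymp \frac{D_n}{n^2}\asymp\frac{\mathrm{PE}_n}{n}.$$

**Proof.** For the first relation, integrate the tail in Lemma 1, using $B^2\le4D_n$, and take $\delta=e^{-6}$ in Lemma 2.

Exchangeability gives $\mathrm{PE}_n\le D_n/n$. Conversely, given any fit $h$, add to $Ph$ its mean residual on $n$ fresh labels. This shows that $\mathrm{MSE}_{2n}\le\mathrm{PE}_n/n$. Since $D_{2n}\ge D_n$, the second relation follows. ∎

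## 4 Assessing the Rate through Shattering

The quantity $D_n$ is defined by an optimization over predictors. We now compare it with a combinatorial quantity.

Say that $x_1,\dots,x_m$ are *shattered with margins* $t_1,\dots,t_m\ge0$ if there are levels $a_i$ with the following property: for every $b\in\{\pm1\}^m$, some $f\in F$ satisfies
$$b_i\big(f(x_i)-a_i\big)\ge t_i\qquad\text{for all }i .$$
Ordinary fat-shattering is the case of equal margins. Define
$$S_n=\sup\sum_{i=1}^m t_i^2 ,$$
over all such configurations with $2\le m\le n$. Using margin zero at a point where two functions agree shows that $S_n\ge B^2/4$.

We begin with a weighted form of the edge bound of Haussler, Littlestone and Warmuth [9], proved by their induction.

**Lemma 3.** *Let $H\subset\{\pm1\}^m$ and $w_1,\dots,w_m\ge0$. Suppose that every coordinate set shattered by $H$ has weight at most $W$. Then for any random $b\in H$,*
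$$\sum_i w_i\,E\min_{\pm}\Pr(b_i=\pm1\mid b_{-i})\le W .$$

**Proof.** Give weight $w_i$ to each cube edge in direction $i$, and let $e(H)$ be the total weight of the edges inside $H$. We claim that $e(H)\le W|H|$.

Let $H_+,H_-\subset\{\pm1\}^{m-1}$ be the two sections along the last coordinate. Then
$$e(H)\le e(H_+\cup H_-)+e(H_+\cap H_-)+w_m|H_+\cap H_-| .$$
Sets shattered by the union have weight at most $W$. Sets shattered by the intersection have weight at most $W-w_m$. The claim follows by induction on $m$.

Let $\mu$ be the law of $b$. The sum in the lemma is the weighted sum of $\min\{\mu(b),\mu(b')\}$ over edges $\{b,b'\}$. It therefore equals
$$\int_0^\infty e(\{\mu>s\})\,ds\le W\int_0^\infty|\{\mu>s\}|\,ds=W. \qquad∎$$

We will apply this bound repeatedly while revealing labels in stages. Fix $x_1,\dots,x_m$ with $2\le m\le n$, a finitely supported random label vector $v$ from $F$, and an integer $K\ge2$.

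Let $\tau_1=0$. Let $\tau_2,\dots,\tau_m$ be independent of each other and of $v$. Each equals 0 with probability $1/2$, and equals each of $1,\dots,K$ with probability $1/(2K)$.

For $i\ge2$, let $\mathcal G_{i,s}$ be generated by the $\tau_j$ with $j\ne i$, and by the $v_j$ with $j\ne i$ and $\tau_j\le s$. Let $Q_s$ be the conditional law of $v_i$ given $\mathcal G_{i,s}$. Thus $Q_K$ is the law of $v_i$ given $v_{-i}$. We suppress $i$ in the notation, and write $\mathbf E$ for $\sum_{i\ge2}E$.

A *question* is a pair $\omega=(a,t)$ with $t>0$. It asks on which side of $a$ a label lies, and it may be asked only if the label is at distance at least $t$ from $a$. Discarding labels near a threshold in this way is an idea of Bartlett and Long [5].

**Lemma 4.** *Fix $1\le s\le K$. For each $i\ge2$, suppose that $\mathcal G_{i,s-1}$ determines finitely many questions and probabilities $\pi(\omega\mid y)$. Suppose that $\sum_\omega\pi(\omega\mid y)\le1$, and that $\pi(\omega\mid y)=0$ when $|y-a|<t$. Then*
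$$\mathbf E\sum_{\omega=(a,t)}t^2\,\min_\pm\int_{\pm(y-a)>0}\pi(\omega\mid y)\,dQ_s(y)\le2KS_n .$$

**Proof.** Condition on all the $\tau_j$, and on the $v_j$ with $\tau_j<s$. For each $i$ with $\tau_i=s$, independently ask a question $\omega_i=(a_i,t_i)$ with probabilities $\pi(\cdot\mid v_i)$. With the remaining probability, ask nothing. Let $b_i=\operatorname{sign}(v_i-a_i)$ be the answers.

Given the questions, the possible answer vectors form a binary class. Any set that this class shatters is shattered by $F$ with margins $t_i$. We may adjoin $x_1$ with margin zero, since $v_1$ is fixed. By Lemma 3, the best guesses of each answer from the questions and the other answers therefore satisfy
$$E\sum_i t_i^2\,1\{\text{guess }i\text{ is wrong}\}\le S_n .$$

The information used for guess $i$ can be simulated from $\mathcal G_{i,s}$, the question $\omega_i$ and independent randomness. Given $\mathcal G_{i,s}$, its weighted error is thus at least the Bayes error, which is the sum over $\omega$ in the statement. That sum is independent of $\tau_i$, and $\Pr(\tau_i=s)=1/(2K)$. ∎

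Recall that $\log^*n$ is the number of times $\log_2$ must be applied to bring $n$ down to 1 or less.

**Theorem 2.** *For every uniformly bounded class and $n\ge2$,*
$$D_n\le C(\log^*n)^2S_n .$$
*If $F$ is convex, then also $D_n\ge S_n$. Hence, for convex $F$ and $n\ge6$,*
$$\frac{\sqrt{S_n}}{Cn}\le\sqrt{\mathrm{MSE}_n}\le\frac{C\sqrt{S_n}\,\log^*n}{n}.$$

**Proof.** Suppose that $F$ is convex, and take a shattered configuration. In every direction, the support function of its shattering vectors is at least that of the box $\prod_i[a_i-t_i,a_i+t_i]$. Their convex hull therefore contains the box. The uniform distribution on the vertices of the box, inserted in (1), gives $D_n\ge\sum t_i^2$.

For the upper bound, we use the staged construction above. The first $K-1$ stages produce a short list of guesses for each label, and the last stage chooses among them. Passing through lists follows the plan used for multiclass learning in [7].

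Let $c_s$ be the mean of $Q_s$, and put $\sigma_s^2=\operatorname{Var}(Q_s)+B^2/m$. Applying (1) to the points with $\tau_j=0$ gives $\frac12\mathbf E\operatorname{Var}(Q_0)\le D_n$. The law of total variance and $B^2\le4D_n$ then give
$$\mathbf E\sigma_s^2\le6D_n,\qquad \mathbf E(c_s-c_{s-1})^2\le6D_n . \tag{6}$$

Let $\varphi(u)=4+2\log_2u$. Choose $K-1$ to be the least positive number of iterations of $\varphi$ that takes $m$ to 16 or less. Then $K\le C\log^*n$.

Fix $0<\eta\le1/4$, to be chosen later, and put
$$\Lambda=K/\eta^2,\qquad u_0=m,\qquad u_s=\max\{\Lambda,\varphi(u_{s-1})\}.$$
Since $\Lambda\ge16$, we have $\varphi(\Lambda)\le\Lambda$, and so $u_{K-1}=\Lambda$. Write $Y=v_i$. For $1\le s\le K-1$, define
$$\Omega_s=\{(Y-c_{s-1})^2\le u_{s-1}\sigma_{s-1}^2,\ \ (Y-c_s)^2>u_s\sigma_s^2\}.$$

*Step 1: one stage.* We claim that
$$\mathbf E\big[(Y-c_s)^21_{\Omega_s}\big]\le CKS_n+CD_n/\Lambda . \tag{7}$$

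Let $z$ range over the numbers $\pm2^j\sigma_{s-1}$, for integers $0\le j\le\frac12\log_2u_{s-1}$. Their number $J$ satisfies $2J\le\varphi(u_{s-1})\le u_s$. Define outer and inner sets
$$O_z=\{y:1\le(y-c_{s-1})/z<2\},\qquad I_z=\{y:(y-c_{s-1})/z\le1/2\}.$$
Ask the question $(c_{s-1}+3z/4,\ |z|/4)$ with probability $1/2$ on $O_z$, with probability $1/(2J)$ on $I_z$, and never elsewhere. The sets $O_z$ are disjoint, so Lemma 4 applies and gives
$$\mathbf E\sum_z z^2\min\Big\{\frac{Q_s(O_z)}2,\frac{Q_s(I_z)}{2J}\Big\}\le32KS_n . \tag{8}$$

By Chebyshev's inequality, $Q_s(\Omega_s)\le1/u_s$. Put
$$r=4\big(\sigma_{s-1}+|c_s-c_{s-1}|+2\sigma_s\big).$$
Where $|Y-c_{s-1}|\le r$, we have $(Y-c_s)^2\le2r^2$. By (6), this part of $\Omega_s$ contributes at most $2\mathbf Er^2/\Lambda\le CD_n/\Lambda$ to (7).

On the rest of $\Omega_s$, the label lies in some $O_z$ with $|z|>r/2$, and $|Y-c_s|\le3|z|$. For such $z$, every point within $2\sigma_s$ of $c_s$ lies in $I_z$. Hence $Q_s(I_z)\ge3/4$, and
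$$Q_s(\Omega_s\cap O_z)\le\min\Big\{Q_s(O_z),\frac1{2J}\Big\}\le2\min\Big\{\frac{Q_s(O_z)}2,\frac{Q_s(I_z)}{2J}\Big\}.$$
By (8), this part contributes at most $CKS_n$. This proves (7).

*Step 2: a short list.* Form the list consisting of $c_1,\dots,c_{K-1}$ and the points $c_{K-1}+j\eta\sigma_{K-1}$, for integers $|j|\le\sqrt\Lambda/\eta$. It is determined by $\mathcal G_{i,K-1}$ and has at most $\ell=4K/\eta^2$ elements. Let $d(y)$ be the distance from $y$ to the list.

Initially $(Y-c_0)^2\le B^2\le u_0\sigma_0^2$. If no $\Omega_s$ occurs, induction gives $(Y-c_{K-1})^2\le\Lambda\sigma_{K-1}^2$, and so $d(Y)\le\eta\sigma_{K-1}$. If $\Omega_s$ occurs, then $d(Y)\le|Y-c_s|$. By (6) and (7),
$$\mathbf E\,d(Y)^2\le CK^2S_n+C\eta^2D_n . \tag{9}$$

*Step 3: selection.* For distinct list elements $a,b$, let $A_{ab}$ be the set of $y$ whose nearest list element is $a$ and for which $|y-a|\le|a-b|/4$. Ties are broken by a fixed rule. Ask the question $((a+b)/2,\ |a-b|/4)$ with probability $1/\ell$ on $A_{ab}\cup A_{ba}$. Lemma 4, at stage $K$, gives
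$$\mathbf E\sum_{a<b}(a-b)^2\min\{Q_K(A_{ab}),Q_K(A_{ba})\}\le32\ell KS_n . \tag{10}$$

Take independent $y,y'$ from $Q_K$, with nearest list elements $a,b$. If $a\ne b$, $y\in A_{ab}$ and $y'\in A_{ba}$, then $|y-y'|\le\frac32|a-b|$. Otherwise $|y-y'|\le6\max\{d(y),d(y')\}$. Since a variance is half the mean squared difference of two independent draws,
$$\operatorname{Var}(Q_K)\le36\int d(y)^2\,dQ_K(y)+\frac94\sum_{a<b}(a-b)^2Q_K(A_{ab})Q_K(A_{ba}).$$

Now use (9) and (10). The first coordinate contributes at most $B^2\le4S_n$ to the sum below, so
$$\sum_{i=1}^mE\operatorname{Var}(v_i\mid v_{-i})\le C\eta^2D_n+C\eta^{-2}K^2S_n .$$
Choose $\eta$ so that $C\eta^2\le1/2$, and take the supremum using (1). Since $D_n$ is finite, its term on the right can be absorbed into the left. The final assertion follows from Corollary 1. ∎

The lower bound needs some assumption such as convexity. In a nonconvex class, the low-order digits of a single label can identify the function, however many points are shattered.

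## 5 Estimation with Interpolating Fits

The optimal learner of Section 2 is abstract. Simpler learners suffice for many classes.

Take any rule that returns a member of $F$ agreeing with a given set of labeled observations. Apply it to a uniformly random subset of the training sample. Predict either the median or the mean of the resulting values, taken over the choice of subset.

Aggregation of interpolating fits is known to be optimal for binary classification [12], and medians have been analyzed for regression through the graph dimension [10]. We need bounds for squared loss in terms of two other quantities.

Let $\mathrm{fat}(\gamma)$ be the largest number of points shattered with common margin $\gamma$. Let $\gamma_k=\sup\{\gamma>0:\mathrm{fat}(\gamma)\ge k\}$, with $\sup\emptyset=0$. For independent uniform signs $\xi_i$, let
$$T_n=\sup_{x_1,\dots,x_n}\ \sup_{\|a\|_2\le1}\ E\sup_{f\in F}\sum_{i=1}^n\xi_ia_if(x_i).$$

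We use the following theorem of Mendelson and Vershynin [15]. For a class of functions bounded by 1, any probability measure and $0<t<1$, the $L_2$ covering number at radius $t$ is at most
$$(2/t)^{C\,\mathrm{fat}(t/C)} . \tag{11}$$

**Theorem 3.** *The median learner has cost at most $C\sum_{k\le n}\gamma_k^2$. The mean learner has cost at most $4T_n^2$.*

**Proof.** Fix a sample of size $m\le n$ labeled by $f$. Let $e_i$ be the leave-one-out prediction at $x_i$ minus $f(x_i)$. Let $g$ be the interpolating fit to the observations with $\xi_i=-1$. Conditional on $\xi_i=1$, the law of $g(x_i)$ is the one whose median or mean is predicted.

For the median, fix $\gamma>0$, and suppose that $U=\{i:e_i>\gamma\}$ is nonempty. Let $H$ consist of the functions $(f'-f)/\gamma$, for $f'\in F$, clipped to $[0,1]$ and restricted to $U$. The member obtained from $g$ vanishes at $i$ when $\xi_i=-1$. It equals 1 there with probability at least $1/4$. Thus
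$$E\sup_{h\in H}\frac1{|U|}\sum_{i\in U}\xi_ih(i)\ge\frac14 .$$

Cover $H$ by $\mathcal N$ balls of radius $1/8$ in the normalized $L_2$ norm, with centers in $[0,1]^U$. The left side is then at most $1/8+\sqrt{2\log\mathcal N/|U|}$. A set shattered by $H$ with margin $t$ is shattered by $F$ with margin $t\gamma$. So (11) gives $|U|\le C\,\mathrm{fat}(\gamma/C)$.

Negative errors are handled in the same way. Therefore
$$\sum_ie_i^2=\int_0^\infty2\gamma\,\#\{i:|e_i|>\gamma\}\,d\gamma\le C\int_0^\infty\gamma\min\{n,\mathrm{fat}(\gamma/C)\}\,d\gamma\le C\sum_{k\le n}\gamma_k^2 .$$

For the mean, $E[\xi_ig(x_i)]=e_i/2$. Hence
$$\tfrac12\|e\|_2^2=E\sum_i\xi_ie_ig(x_i)\le T_n\|e\|_2 . \qquad∎$$

The first bound is optimal for every nonincreasing sequence $(\gamma_k)$. Indeed, the class of functions on $\mathbb N$ with $|f(k)|\le\gamma_k$ has these margins, and has $D_n\ge\sum_{k\le n}\gamma_k^2$. The second bound may be compared with the Rademacher bound for a single fit in [18], which carries a factor $\log^3n$.

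**Corollary 2.** *Let $6\le L\le n$.*

*(a) Let $H$ be a class of $\{0,1\}$-valued functions of VC dimension $d\ge2$. If $H\subset F\subset\operatorname{conv}H$, then*
$$e^*(n,\delta)\asymp\min\Big\{\sqrt{\frac Ln},\ \frac{\sqrt{dL}+L}{n}\Big\}.$$

*(b) If $F$ is convex and $\gamma_k$ has order $k^{-a}$, with $a>0$ and $a\ne1/2$, then $\sqrt{\mathrm{MSE}_n}$ has order $n^{-\min\{1,\,1/2+a\}}$. The constants here depend on $F$.*

**Proof.** In (a), $B=1$, and a shattered set gives $D_n\ge\min\{d,n\}/4$. Passing to the convex hull does not change $T_n$. Dudley's entropy integral, with (11) applied to $H$ and the measure $\sum a_i^2\delta_{x_i}$ for a unit vector $a$, gives $T_n\le C\sqrt d$. Thus $D_n\asymp\min\{d,n\}$, and Theorem 1 applies.

In (b), Theorems 2 and 3 give
$$\max_{2\le k\le n}k\gamma_k^2\le D_n\le C\sum_{k\le n}\gamma_k^2 .$$
Both sides have order $\max\{1,n^{1-2a}\}$. Apply Corollary 1. ∎

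For fixed $\delta\le e^{-6}$ and small $\epsilon$, part (a) gives the label complexity $\Theta(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$. It covers weighted averages of arbitrarily many classifiers.

Part (b) applies to Hölder balls of smoothness $\alpha$ on $[0,1]^d$, for which $a=\alpha/d$. For every $\alpha<d/2$, it gives the rate of [4] from random points, with no assumption on $P$. For $\alpha>d/2$, the distribution-free rate is $1/n$.

## 6 The Case of a Finite Unlabeled Sample

Now suppose that $P$ is unknown, and that we have $N$ further independent observations from it, without labels. Let $e^*(n,N,\delta)$ be the corresponding minimax error, and put
$$R=\sup_{f\in F}\ \sup_{x,x'}|f(x)-f(x')| .$$

**Theorem 4.** *For every uniformly bounded class, $N\ge0$ and $6\le L\le n$,*
$$e^*(n,N,\delta)\asymp\frac{\sqrt{D_nL}+BL}{n}+R\sqrt{\frac{L}{n+N}} .$$

**Proof.** If $N\le n$, Hoeffding's inequality for the sample mean gives the upper bound. If $N>n$, replace $P$ in (2) by the empirical distribution $P_N$ of the unlabeled observations. This adds the error
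$$(P_N-P)f-(P_N-P)\bar r ,$$
where $\bar r$ is the average of the functions $r_t$ in Lemma 1.

Take $u=L+\log8$. By Hoeffding's inequality, the first term is at most $CR\sqrt{u/N}$ in absolute value, except with probability $2e^{-u}$.

On the event (3), we have $P\bar r^2\le2W/n$ and $|\bar r|\le B$. Conditional on the labeled data, Bernstein's inequality bounds the second term by $C\sqrt{uW}/n$, except with probability $2e^{-u}$. Together with Lemma 1, this proves the upper bound.

An estimator that knows $P$ can simulate the unlabeled data, so Lemma 2 gives the first term of the lower bound. For the second, fix $f$ and two points $x,x'$. Consider the two distributions on these points that give $x$ mass $1/2\pm a$, where $a=\frac18\sqrt{L/(n+N)}$.

The Kullback–Leibler divergence between the two laws of the data is at most $11a^2(n+N)\le L/2$. By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least $e^{-L/2}/4>\delta$. The two means differ by $2a|f(x)-f(x')|$. Hence $e^*(n,N,\delta)\ge aR$. ∎

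## 7 The Case of Linear Estimators

Many familiar estimators have the form $w_0+\sum_iw_iY_i$, where the coefficients may be random and may depend on $P$ and the $X_i$, but not on the labels. Post-stratification, least-squares adjustment and nearest-neighbor control variates are examples. Such estimators cannot replace (2) in general.

**Theorem 5.** *There is a class of VC dimension 2 on which every estimator of this form has worst-case root mean squared error at least $n^{-3/4}/C$. The minimax rate for this class is $1/n$.*

**Proof.** Take the disjoint union of the projective planes of orders $q=2,4,8,\dots$. Let $F$ consist of the zero function and the indicators of lines. Its VC dimension is 2, so Corollaries 1 and 2 give the minimax rate.

Choose a plane whose number of points $M=q^2+q+1$ lies between $2n$ and $8n$. Let $P$ be uniform on it, and put $\nu=\sum_iw_i\delta_{X_i}-P$. At least $M/2$ points have $\nu$-mass $-1/M$. Each point lies on $q+1$ lines, and each pair of points lies on one line. Averaging over the $M$ lines $\ell$ therefore gives
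$$\frac1M\sum_\ell\nu(\ell)^2=\frac{q\sum_x\nu(x)^2+\big(\sum_x\nu(x)\big)^2}{M}\ge\frac{q}{2M^2}.$$

The error is $w_0$ for the zero function and $w_0+\nu(\ell)$ for the line $\ell$. Since $\nu(\ell)^2\le2w_0^2+2(w_0+\nu(\ell))^2$, some member of $F$ has mean squared error at least $q/(8M^2)\ge n^{-3/2}/C$. ∎

## 8 Conclusions and Discussion

We have determined the distribution-free minimax error for estimating a mean from noiseless labels and unlabeled data, for every bounded class. Regression adjustment with an optimal leave-one-out learner attains it. For VC classes, their convex hulls and Hölder classes with $\alpha\ne d/2$, aggregating arbitrary interpolating fits is enough.

The characterization by $D_n$ is sharp up to absolute constants. The characterization of convex classes by $S_n$ leaves a factor $\log^*n$ in the error, and we do not know whether that factor is necessary.

The results concern the worst feature distribution. For a particular $P$, estimation may be much easier than prediction, as when all members of $F$ have the same mean under $P$. A characterization for each fixed distribution remains open. It would also be useful to determine how the rate changes as a small amount of label noise is introduced.

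## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[2] J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Transductive learning is compact. *NeurIPS*, 2024.

[3] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*, 2023.

[4] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *Journal of Complexity* 31, 2015.

[5] P. Bartlett and P. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. *Journal of Computer and System Sciences* 56, 1998.

[6] J. Blanchet, H. Chen, Y. Lu and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *NeurIPS*, 2023.

[7] N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

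[8] C. Cassel, C.-E. Särndal and J. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika* 63, 1976.

[9] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 1994.

[10] M. M. Høgsgaard, K. G. Larsen and L.-Y. Zou. The interplay between interpolation and aggregation in regression: optimal sample complexity. Preprint, 2026.

[11] R. Kunsch and D. Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. *Advances in Computational Mathematics* 45, 2019.

[12] K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.

[13] R. Leluc, F. Portier, J. Segers and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. *Bernoulli* 31, 2025.

[14] N. Matloff. Improved estimation of class prior probabilities through unlabeled data. arXiv:1510.01422, 2015.

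[15] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152, 2003.

[16] S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109, 1990.

[17] W. Mou, M. Wainwright and P. Bartlett. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.

[18] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[19] T. Yan and C. Zhang. Active fairness auditing. *ICML*, 2022.

[20] A. Zhang, L. Brown and T. Cai. Semi-supervised inference: general theory and estimation of means. *Annals of Statistics* 47, 2019.
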